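\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\MI}{\mathcal M_{\mathrm I}}
\newcommand{\MII}{\mathcal M_{\mathrm{II}}}
\newcommand{\cI}{\operatorname{cost}_{\mathrm I}}
\newcommand{\cII}{\operatorname{cost}_{\mathrm{II}}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{A sharp $\sqrt n$ gap between sparse approximate inverses of weak regular type I and type II for $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shekhar, Mishra and Mishra extended the convergence theory of two-stage iterations from weak regular inner splittings of type I to splittings of type II. We determine how much this extension can save when the cone is $\R^n_+$ and the inverse $F^{-1}$ of the inner splitting matrix is stored explicitly. The cost of a scheme with $s$ inner iterations and spectral radius $\rho$ is taken to be $s\nnz(F^{-1})/(1-\rho)$, where $\nnz$ counts nonzero entries. We construct nonsingular $M$-matrices of order $n$ for which a scheme of type II costs at most $4n$, while every scheme with a regular outer splitting and an inner splitting of type I costs $\Omega(n^{3/2})$. This is optimal: every type II splitting of a nonsingular $M$-matrix can be replaced by a type I splitting with no larger spectral radius and at most $\sqrt n$ times as many nonzeros in $F^{-1}$. If the number of nonzeros may grow only by a factor of order $n^{\alpha}$, for a fixed $0<\alpha<1/2$, then the worst-case loss in $1-\rho$ is $n^{1-2\alpha}$ up to logarithmic factors. For general monotone matrices, or when the outer splitting and $s$ are fixed, the number of nonzeros may have to grow by a factor of order $n$. The lower bounds do not apply to implicit or factored representations of $F^{-1}$.
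\end{abstract}

\begin{keyword}
Linear system; Two-stage iteration; Weak regular splittings; Comparison theorem; Sparse approximate inverse; $M$-matrix; Lower bound.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Consider a linear system
\begin{equation}\label{sys}
Ax=b
\end{equation}
whose matrix $A\in\R^{n\times n}$ is {\it monotone}, i.e., $A^{-1}\ge0$ entrywise. A splitting $A=U-V$ with $U^{-1}\ge0$ is {\it regular} if $V\ge0$. It is {\it weak regular of type I} if $U^{-1}V\ge0$ \cite{OR}, and {\it weak regular of type II} if $VU^{-1}\ge0$ \cite{woz94}. The basic convergence theorem does not distinguish the two types.

\begin{theorem}\textnormal{(see Theorem 1.1, \cite{SMM})}\label{conv}\\
If $A=U-V$ is a weak regular splitting of either type of a monotone matrix, then $\rho(U^{-1}V)<1$.
\end{theorem}

In the two-stage method of Nichols \cite{nichols}, each system with matrix $U$ is solved approximately by $s$ steps of an inner iteration based on a splitting $U=F-G$. The error is then multiplied by
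\begin{equation}\label{Ts}
T_s=(F^{-1}G)^s+\sum_{j=0}^{s-1}(F^{-1}G)^jF^{-1}V=I-\sum_{j=0}^{s-1}(F^{-1}G)^jF^{-1}A .
\end{equation}
Lanzkron, Rose and Szyld \cite{LRS} and Frommer and Szyld \cite{FS} proved convergence for a regular outer splitting and an inner splitting of type I. Shekhar, Mishra and Mishra \cite[Theorems 3.3 and 3.5]{SMM} admitted inner splittings of type II, over any proper cone, under the hypothesis $VF^{-1}G=GF^{-1}V$. They also gave a condition for an inner splitting of type I to be at least as fast as one of type II \cite[Theorem 3.12]{SMM}.

This raises the question of how much the new class can gain over the old one. Spectral radii alone cannot answer it, because $F=U=A$ is of both types and has spectral radius zero. One has to charge for the splitting. We do this in a setting where the two types arise naturally, that of sparse approximate inverses \cite[Chapter 8]{axel}. There $M=F^{-1}$ is stored as a sparse matrix, and an inner step needs no triangular solve. Put
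\begin{align*}
\MI(A)&=\{M \text{ nonsingular}: M\ge0,\ MA\le I\},\\
\MII(A)&=\{M \text{ nonsingular}: M\ge0,\ AM\le I\}.
\end{align*}
These are the matrices $F^{-1}$ of the weak regular splittings $A=F-G$ of type I and type II. Let $\nnz(M)$ be the number of nonzero entries of $M$, and define
\[
r(M)=\rho(I-MA)=\rho(I-AM),\qquad g(M)=1-r(M),
\]
\begin{equation}\label{cost}
\cI(A)=\inf_{M\in\MI(A)}\frac{\nnz(M)}{g(M)},\qquad
\cII(A)=\inf_{M\in\MII(A)}\frac{\nnz(M)}{g(M)} .
\end{equation}
By Lemma \ref{twostage} below, these are also the infima of $s\nnz(F^{-1})/(1-\rho(T_s))$ over all $s$, all regular outer splittings and all inner splittings of the given type. Both costs lie between $n$ and $n^2$, and transposition shows that they are equal when $A$ is symmetric. Our main result gives the order of their largest ratio.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that the following hold for every $n\ge2$.\\
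$(i)$ Some nonsingular $M$-matrix $A$ of order $n$ has $\cII(A)\le4n$ and $\cI(A)\ge cn^{3/2}$. Some nonsingular $M$-matrix $A$ of order $n$ with $\nnz(A)\le3n$ has $\cII(A)\le4n$ and $\cI(A)\ge cn^{3/2}/\sqrt{\ln n}$.\\
$(ii)$ Every nonsingular $M$-matrix $A$ of order $n$ has $\cI(A)\le\sqrt n\,\cII(A)$.\\
$(iii)$ Some monotone matrix $A$ of order $n$ with $\nnz(A)\le4n$ has $\cII(A)\le4n$ and $\cI(A)\ge cn^2$.
\end{theorem}

The type II splittings in $(i)$ and $(iii)$ satisfy the hypotheses of \cite[Theorem 3.3]{SMM} with $V=0$. So, for $M$-matrices and the cost \eqref{cost}, the schemes of \cite{SMM} can beat all the schemes with type I inner splittings by a factor of order $\sqrt n$, and by no more. We also find, up to logarithms, how much speed type I must give up when its number of nonzeros may grow only by a smaller power of $n$ (Corollary \ref{curve}). All results remain true with the types exchanged, by transposition.

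The cost \eqref{cost} measures asymptotic rates, ignores the construction of $M$, and charges for $M$ as one explicit matrix. Our lower bounds do not restrict methods that apply $F^{-1}$ by substitution or in factored form (see Remark \ref{model}).

Earlier work on the two types gives examples and comparison theorems for a given pair of splittings; see Wo\'znicki \cite{woz94,woz01} and Climent and Perea \cite{CP}. In particular, $M'\ge M$ implies $r(M')\le r(M)$ for splittings of different types. Elsner \cite{elsner} showed that this can fail for two splittings of the same type. A lower bound must therefore handle every admissible $M$ with a given sparsity pattern, and not only the largest one. It is also known that left and right approximate inverses can differ in quality \cite{BT}. We know of no earlier nontrivial bound, upper or lower, for the largest ratio of the two costs. Among our tools, the stopping rules are those of Lov\'asz and Winkler \cite{LW}, and the nested sampling in Theorem \ref{trade} is modelled on the construction of Thorup and Zwick \cite{TZ}.

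The paper is organized as follows. Section \ref{prel} fixes notation and describes type I splittings by random walks. Section \ref{MR} proves the lower bounds and the matching comparison theorems. Section \ref{mono} treats general monotone matrices and prescribed outer splittings. Section \ref{ngm} interprets our example as a next generation matrix computation.

\section{Preliminaries}\label{prel}

All inequalities between vectors or matrices are entrywise. We write $e_i$ for a unit vector, $\one$ for a vector of ones, and $A[X]$ and $x[X]$ for the principal submatrix and the subvector on an index set $X$. Indices are also called {\it vertices}. A {\it nonsingular $M$-matrix} is a positive multiple of $I-P$, where $P\ge0$ and $\rho(P)<1$. Its principal submatrices are nonsingular $M$-matrices, and hence monotone. Scaling $A$ and scaling $M$ inversely changes neither $r(M)$ nor $\nnz(M)$, so we always take an $M$-matrix in the form $A=I-P$. We use the following two standard results.

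\begin{theorem}\textnormal{(Chapter 2, \cite{BP})}\label{PF}\\
Let $T\ge0$. Then $T$ has a nonnegative eigenvector for $\rho(T)$. If $Tx\ge\lambda x$ with $0\ne x\ge0$, then $\rho(T)\ge\lambda$. If $Ty\le\lambda y$ with $y>0$, then $\rho(T)\le\lambda$. If $0\le T'\le T[X]$, then $\rho(T')\le\rho(T)$.
\end{theorem}

\begin{lemma}\textnormal{(Lov\'asz Local Lemma; Lemma 5.1.1, \cite{AS})}\label{LLL}\\
Let $B_1,\dots,B_p$ be events, each mutually independent of all but at most $d$ of the others. If $0<x<1$ and $\Pr(B_k)\le x(1-x)^d$ for all $k$, then none of the events occurs with probability at least $(1-x)^p$.
\end{lemma}

The next lemma transfers lower bounds from one-stage schemes to stationary and non-stationary two-stage schemes.

\begin{lemma}\label{twostage}
Let $A=U-V$ be a regular splitting of a monotone matrix, let $U=F-G$ be weak regular of type I (type II), and put $M=F^{-1}$. Then $M\in\MI(A)$ (respectively, $M\in\MII(A)$), and
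\[
\rho(T_{s_k}\cdots T_{s_1})\ge r(M)^{s_1+\dots+s_k}\qquad\text{for all } s_1,\dots,s_k\ge1 .
\]
\end{lemma}
\begin{proof}
For type I, we have $I-MA=MG+MV=T_1\ge0$. Let $T_1x=rx$ with $0\ne x\ge0$ and $r=r(M)<1$. If $T_sx\ge r^sx$, then
\[
T_{s+1}x=MG\,T_sx+MVx\ge r^s(MG+MV)x=r^{s+1}x .
\]
Every $T_s$ is nonnegative, so Theorem \ref{PF} gives the claim. For type II, transpose both splittings. The inner one becomes of type I, and by \eqref{Ts} the new iteration matrices are $(AT_sA^{-1})^T$. Apply the first case to the reversed sequence.
\end{proof}

In particular, $1-\rho(T_s)\le s\,g(M)$. Conversely, every $M$ in $\MI(A)$ or $\MII(A)$ occurs with $V=0$ and $s=1$. This proves the assertion made after \eqref{cost}.

\begin{lemma}\label{sum}
Let $A_1$ and $A_2$ be monotone. Then every $M\in\MI(A_1\oplus A_2)$ has the form $M_1\oplus M_2$ with $M_i\in\MI(A_i)$, and $g(M)=\min_i g(M_i)$.
\end{lemma}
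\begin{proof}
Put $A=A_1\oplus A_2$. Multiplying $MA\le I$ by $A^{-1}$ gives $0\le M\le A^{-1}$. So $M$ is block diagonal, and the rest follows.
\end{proof}

We now show that each row of a type I approximate inverse of an $M$-matrix is a stopping rule. This is the local rule of \cite{LW}.

\begin{lemma}\label{rule}
Let $A=I-P$ be a nonsingular $M$-matrix, $M\in\MI(A)$ and $T=I-MA$.\\
$(i)$ For each $i$ there is a diagonal matrix $C_i=\diag(c_i(j))_j$, with $0\le c_i(j)\le1$ and with $c_i(j)=0$ whenever $M_{ij}=0$, such that
\begin{equation}\label{rep}
e_i^TM=e_i^T(I-C_iP)^{-1}C_i,\qquad e_i^TT=e_i^T(I-C_iP)^{-1}(I-C_i).
\end{equation}
$(ii)$ For each nonempty index set $X$ there is $\widetilde M\in\MI(A[X])$ with $\widetilde M\le M[X]$ and $r(\widetilde M)\le r(M)$. The same holds with $\MII$ in place of $\MI$ for both $M$ and $\widetilde M$.
\end{lemma}
\begin{proof}
$(i)$ The row vectors $m=e_i^TM$ and $t=e_i^TT$ are nonnegative, and $a:=m+t=e_i^T+mP$. Let $c_i(j)=m_j/a_j$, with $0/0=0$. Then $m=aC_i$, $t=a(I-C_i)$ and $a=e_i^T+aC_iP$. Since $\rho(C_iP)\le\rho(P)<1$, we get \eqref{rep}.

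$(ii)$ For $i\in X$, put $\tilde a=e_i^T(I-C_i[X]P[X])^{-1}$. Comparing Neumann series gives $0\le\tilde a\le a[X]$. Let row $i$ of $\widetilde M$ be $\tilde aC_i[X]$. Then row $i$ of $I-\widetilde MA[X]$ is $\tilde a(I-C_i[X])$. Hence $0\le\widetilde M\le M[X]$ and $0\le I-\widetilde MA[X]\le T[X]$. So $r(\widetilde M)\le r(M)<1$, which also makes $\widetilde M$ nonsingular. The statement for type II follows by transposition.
\end{proof}

Suppose that the row sums of $P$ are at most one. The {\it $P$-walk} moves from $j$ to $j'$ with probability $P_{jj'}$ and dies with the remaining probability. We cut it into {\it hops}, the first of which starts at time zero. During a hop that started at $i$, an independent coin is tossed at each vertex $j$ reached, including the starting vertex. With probability $c_i(j)$, the hop continues and the walk attempts its next step. Otherwise the hop ends at $j$, and a new hop starts there. A hop may have length zero, but $c_i(i)>0$ because row $i$ of $M$ is nonzero. Expanding the inverse in \eqref{rep} shows that $T_{ij}$ is the probability that a hop from $i$ ends at $j$. Thus
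\begin{equation}\label{hops}
(T^p\one)_i=\Pr(\text{the walk from $i$ starts at least $p+1$ hops}).
\end{equation}

Finally, we recall a classical approximate inverse \cite{BF}, \cite[Chapter 8]{axel}. For a family $\mathcal S=(S_i)$ of index sets with $i\in S_i$, let row $i$ of $M(\mathcal S)$ be $e_i^TA[S_i]^{-1}$ on $S_i$ and zero elsewhere. Put $T(\mathcal S)=I-M(\mathcal S)A$. These matrices are given by \eqref{rep} with $c_i$ the indicator of $S_i$. So both are nonnegative, and a hop from $i$ ends when the walk first leaves $S_i$.

\section{Main Results}\label{MR}

This section has two parts. The first constructs $M$-matrices on which every sparse approximate inverse of type I is slow. The second shows that no $M$-matrix is substantially worse.

\subsection{Lower Bounds}\label{LB}

Fix integers $\beta\ge2$, $\ell\ge1$ and $q\ge1$. Let $\Sigma$ be the set of words of length $\ell$ over $\beta$ letters, and put
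\[
W=|\Sigma|=\beta^\ell,\qquad R=(2q+1)\ell .
\]
The vertices are the {\it hubs} $h_a$ with $a\in\Sigma$, and the triples $(t,a,w)$ with $1\le t\le R$ and $a,w\in\Sigma$. We say that $(t,a,w)$ lies in {\it layer} $t$ of {\it lane} $a$. The number of vertices is $n=W+RW^2$, so
\begin{equation}\label{order}
2q\ell W^2\le n\le4q\ell W^2 .
\end{equation}
Define a stochastic matrix $\Pi$ by the following moves.
\begin{itemize}
\item From $h_a$, go to $(1,a',a)$, where the lane $a'$ is uniformly random.
\item From $(t,a,w)$ with $t<R$, go to $(t+1,a,w')$, where $w'$ arises from $w$ by deleting the first letter and appending a uniformly random letter. This is a step in the de Bruijn graph.
\item From $(R,a,w)$, go to $h_a$.
\end{itemize}
Let $P$ be $\Pi$ with its hub rows halved, and put $A(\beta,\ell,q)=I-P$. All row sums of $P^{R+1}$ equal $1/2$, so this is a nonsingular $M$-matrix. For $\beta=2$ it has $n+2RW^2\le3n$ nonzero entries.

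The walk spreads from a hub over all the lanes, but it arrives at a hub from one lane only. A type II splitting can use the second fact.

\begin{lemma}\label{good}
Let $A=A(\beta,\ell,q)$. Let $E_{v,h_a}=1$ for every vertex $v$ of lane $a$, and let all other entries of $E$ vanish. Then $M=I+E$ lies in $\MII(A)$, with $\nnz(M)\le2n$ and $r(M)=1/2$.
\end{lemma}
\begin{proof}
Since $E^2=0$, the matrix $M$ is nonsingular. We have $I-AM=P-E+PE$, whose lane columns are those of $P$. In column $h_a$, the matrix $P$ contributes the indicator of layer $R$ of lane $a$, and $E$ contributes the indicator of lane $a$. The matrix $PE$ contributes the indicator of layers $1,\dots,R-1$ of that lane, together with $1/(2W)$ at each hub. Hence
\begin{equation}\label{hubcol}
(I-AM)e_{h_a}=\frac1{2W}\sum_{a'\in\Sigma}e_{h_{a'}} .
\end{equation}
So $I-AM$ is nonnegative and block triangular. Its lane block is nilpotent, and its hub block $\one\one^T/(2W)$ has spectral radius $1/2$.
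\end{proof}

The following theorem is the core of the paper.

\begin{theorem}\label{core}
Let $A=A(\beta,\ell,q)$ and $M\in\MI(A)$. If $\nnz(M)\le q\ell W^3/25$, then
\[
r(M)\ge(2/5)^{1/q},\qquad\text{and hence}\qquad g(M)\le1/q .
\]
\end{theorem}
\begin{proof}
Run the $\Pi$-walk from a uniformly random hub $h_{a_0}$. For $k\ge1$, its $k$th {\it turn} consists of the vertices
\[
h_{a_{k-1}},\ v_{k,1},\dots,v_{k,R},
\]
where $v_{k,t}$ lies in layer $t$ of lane $a_k$. Let $\omega_0=a_0$, and let $\omega_k$ consist of $a_k$ and the letters appended in turn $k$. The $\omega_k$ are independent, and turn $k$ is a function of $\omega_{k-1}$ and $\omega_k$. Each $v_{k,t}$ is uniform on the $W^2$ vertices of layer $t$. For $t>\ell$ it is a function of $\omega_k$ alone.

{\it Step 1: few positions are covered.} Call a position $t\in\{\ell+1,\dots,R\}$ of turn $k$ {\it covered} if $M_{u,v_{k,t}}\ne0$ for some vertex $u$ visited at least $\ell$ steps earlier, in turn $k$ or, when $k\ge2$, in turn $k-1$. Fix a pair $(u,v)$ with $v$ in a layer $t>\ell$. We bound the probability that $v_{k,t}=v$ and that $u$ is visited in this way.

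A lane vertex $u$ is visited in turn $k$ with probability $W^{-2}$. After $\ell$ further steps the whole word has been renewed, so the conditional probability of $v_{k,t}=v$ is at most $W^{-1}$. A hub $u$ begins turn $k$ with probability $W^{-1}$, and this is independent of $v_{k,t}$. Any vertex $u$ is visited in turn $k-1$ with probability at most $W^{-1}$, again independently of $v_{k,t}$. So each of the two turns contributes at most $W^{-3}$.

Summing over the nonzero entries of $M$, the expected number of covered positions in turn $k$ is at most $2\nnz(M)/W^3\le2q\ell/25$. Let $B_k$ be the event that more than $q\ell$ positions of turn $k$ are covered. By Markov's inequality,
\[
\Pr(B_k)\le\frac2{25}<\frac15\Big(\frac45\Big)^4 .
\]
The event $B_k$ is determined by $\omega_{k-2},\omega_{k-1},\omega_k$, so it is mutually independent of the $B_j$ with $|j-k|>2$. By Lemma \ref{LLL}, none of $B_1,\dots,B_p$ occurs with probability at least $(4/5)^p$.

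Now kill the walk by an independent fair coin at each departure from a hub. This gives the $P$-walk. With probability at least $(2/5)^p$, it survives $p$ turns and none of $B_1,\dots,B_p$ occurs.

{\it Step 2: uncovered positions force new hops.} Cut the $P$-walk into hops by Lemma \ref{rule}. We claim that, on the event just described, at least $q$ hops start in each of the first $p$ turns.

Assume this for the turns before turn $k$. Then every step of turn $k$ belongs to a hop that started in turn $k-1$ or $k$; for $k=1$ this is trivial. Let $t>\ell$ be an uncovered position of turn $k$, and let $u$ be the starting vertex of the hop that takes the step out of $v_{k,t}$. Then $c_u(v_{k,t})>0$, so $M_{u,v_{k,t}}\ne0$. As $t$ is uncovered, this hop started at one of the $\ell$ positions $t-\ell+1,\dots,t$ of turn $k$. At least $(R-\ell)-q\ell=q\ell$ positions are uncovered, and one hop accounts for at most $\ell$ of them. This proves the claim.

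By \eqref{hops}, we get $\|(I-MA)^{qp-1}\|_\infty\ge(2/5)^p$ for every $p$. Letting $p\to\infty$ gives $r(M)^q\ge2/5$. Finally, $1-(2/5)^{1/q}\le\ln(5/2)/q\le1/q$.
\end{proof}

We first apply this to splittings of equal speed, and then to a given budget of nonzeros.

\begin{corollary}\label{equal}
Let $A=A(\beta,1,2)$, and let $n$ be its order. Some $M\in\MII(A)$ has $r(M)=1/2$ and $\nnz(M)\le2n$. Every $M'\in\MI(A)$ with $r(M')\le1/2$ has $\nnz(M')>n^{3/2}/200$.
\end{corollary}
\begin{proof}
Use Lemma \ref{good} and Theorem \ref{core}. Here $(2/5)^{1/2}>1/2$ and $n\le6W^2$, so $\nnz(M')>2W^3/25>n^{3/2}/200$.
\end{proof}

\begin{corollary}\label{budget}
There is an absolute constant $C$ with the following property. For all $n$ and all real $\kappa\ge1$, there is a nonsingular $M$-matrix $A$ of order $n$ with $\nnz(A)\le3n$ such that\\
$(i)$ some $M\in\MII(A)$ has $\nnz(M)\le2n$ and $g(M)\ge1/2$;\\
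$(ii)$ every $M'\in\MI(A)$ with $\nnz(M')\le\kappa n$ has $g(M')\le C\kappa^2\ln(2\kappa)/n$.
\end{corollary}
\begin{proof}
Choose $W=2^\ell$ with $200\kappa\le W<400\kappa$, and let $q=\lfloor n/(4\ell W^2)\rfloor$. It suffices to obtain $g(M')\le8\ell W^2/n$. If $q=0$, this bound exceeds one and we take $A=I$. Otherwise let $A=A(2,\ell,q)\oplus I$, which can be given order $n$ by \eqref{order}. Lemma \ref{good} gives $(i)$. Since $n\le8q\ell W^2$, we have $\kappa n\le q\ell W^3/25$. By Lemma \ref{sum} and Theorem \ref{core}, $g(M')\le1/q\le8\ell W^2/n$.
\end{proof}

To bound the cost, we need one matrix that defeats all budgets at once. A direct sum with geometrically decreasing blocks does this.

\begin{proof}[Proof of Theorem \ref{main}$(i)$]
Let $j\ge1$ and $Z=16^{3j}$. For $0\le i\le2j$, put $q_i=64^i$ and $W_i=16^{3j-i}$. Write $W_i=\beta_i^{\ell_i}$ in one of two ways:
\begin{itemize}
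\item[(a)] $\beta_i=W_i$ and $\ell_i=1$, in which case we put $\ell_*=1$;
\item[(b)] $\beta_i=2$ and $\ell_i=4(3j-i)$, in which case we put $\ell_*=4j$.
\end{itemize}
In both cases,
\[
\ell_*\le\ell_i\le3\ell_*,\qquad q_iW_i^2=4^{-i}Z^2,\qquad q_iW_i^3=64^{-i}Z^3 .
\]
By \eqref{order}, the order of $\bigoplus_iA(\beta_i,\ell_i,q_i)$ is at most $16\ell_*Z^2$. Given a large $n$, take the largest $j$ with $16\ell_*Z^2\le n$, and add an identity block to get a matrix $A$ of order $n$. In case (b), $\nnz(A)\le3n$. Lemma \ref{good} gives $\cII(A)\le4n$.

Let $M\in\MI(A)$ and $N_i=\ell_*Z^3/(25\cdot64^i)$. Then $\nnz(M)\ge n>\ell_*Z^2/25=N_{2j}$. If $\nnz(M)>N_0$, then $\nnz(M)/g(M)>N_0$. Otherwise $N_{i+1}<\nnz(M)\le N_i$ for some $i<2j$. Lemma \ref{sum} and Theorem \ref{core}, applied to block $i$, give $g(M)\le64^{-i}$. In either case,
\[
\frac{\nnz(M)}{g(M)}\ge\frac{\ell_*Z^3}{1600}.
\]
The maximality of $j$ gives $n=O(\ell_*Z^2)$. Hence $\cI(A)=\Omega(n^{3/2}/\sqrt{\ell_*})$, where $\ell_*=1$ in case (a) and $\ell_*=O(\ln n)$ in case (b). For the finitely many remaining $n$, take $A=I$ and decrease $c$.
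\end{proof}

\subsection{Comparison Results}\label{CR}

We now convert a splitting of type II into one of type I. The comparison theorems for different types in \cite{woz94} and \cite[Theorems 2.5 and 3.12]{SMM} assume $M'\ge M$. That hypothesis is too expensive here. Let $A$ be upper bidiagonal with diagonal $1$ and superdiagonal $-1$, and let $M$ be the identity with its last column replaced by $\one$. Then $M\in\MII(A)$ and $\nnz(M)<2n$. Any $M'\in\MI(A)$ has $M'_{ij}\le M'_{i,j-1}$ for $j>i$, so $M'\ge M$ forces $n(n+1)/2$ nonzeros.

We therefore dominate only the short columns of $M$, and remove the indices of the long columns by using exact rows of $A^{-1}$.

\begin{lemma}\label{key}
Let $A=I-P$ be a nonsingular $M$-matrix of order $n$, let $M\in\MII(A)$, and let $m>0$. Let $X$ be the set of indices of the columns of $M$ with at most $m$ nonzeros, and assume $X\ne\emptyset$. Let $N_X$ be the number of nonzeros in these columns, and $N_{X^c}$ the number in the others. For a family $\mathcal S=(S_i)_{i\in X}$ with $i\in S_i\subseteq X$, form $M(\mathcal S)$ and $T(\mathcal S)$ from $A[X]$.\\
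$(i)$ If $\rho(T(\mathcal S))<1$, then some $M'\in\MI(A)$ satisfies
\[
r(M')=\rho(T(\mathcal S)),\qquad \nnz(M')\le\sum_{i\in X}|S_i|+\frac nm N_{X^c}.
\]
$(ii)$ There is such a family $\mathcal D=(D_i)$ with $\sum_i|D_i|\le mN_X$ and the following property. For each $\lambda\in(r(M),1)$, some $y>0$ satisfies $A[X]y>0$ and $T(\mathcal D)y\le\lambda y$.
\end{lemma}
\begin{proof}
$(i)$ For $i\in X$, let row $i$ of $M'$ be row $i$ of $M(\mathcal S)$, extended by zeros. For each of the at most $N_{X^c}/m$ other indices, use the corresponding row of $A^{-1}$. Then $M'\ge0$ and $I-M'A\ge0$. The rows of $I-M'A$ outside $X$ vanish, and its principal submatrix on $X$ is $T(\mathcal S)$. So $r(M')=\rho(T(\mathcal S))<1$, and $M'$ is nonsingular.

$(ii)$ By Lemma \ref{rule}$(ii)$, there is $\widetilde M\in\MII(A[X])$ with $\widetilde M\le M[X]$ and $r(\widetilde M)\le r(M)$. Let $\Gamma_j$ be the support of column $j$ of $\widetilde M$, and put
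\[
D_i=\bigcup_{j:\,i\in\Gamma_j}\Gamma_j .
\]
Row $i$ of $\widetilde M$ is nonzero, so $i\in D_i$. Also, $\sum_i|D_i|\le\sum_j|\Gamma_j|^2\le mN_X$.

Let $i\in\Gamma_j$ and $x=\widetilde Me_j$. Since $x$ is supported in $D_i$ and $A[X]x\le e_j$, we have $A[D_i]\,x[D_i]\le e_j[D_i]$. Multiplying by $e_i^TA[D_i]^{-1}\ge0$ gives $\widetilde M_{ij}\le M(\mathcal D)_{ij}$. Hence $\widetilde M\le M(\mathcal D)$.

We finish with the usual argument for splittings of different types. Put $Y=I-A[X]\widetilde M\ge0$, $z=(\lambda I-Y)^{-1}\one>0$ and $y=A[X]^{-1}z>0$. Then $Yz\le\lambda z$, so $\widetilde Mz=A[X]^{-1}(z-Yz)\ge(1-\lambda)y$. Therefore
\[
T(\mathcal D)y=y-M(\mathcal D)z\le y-\widetilde Mz\le\lambda y. \qedhere
\]
\end{proof}

The next theorem implies Theorem \ref{main}$(ii)$. By Corollary \ref{equal}, its factor $\sqrt n$ cannot be replaced by $\sqrt n/400$.

\begin{theorem}\label{convert}
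Let $A$ be a nonsingular $M$-matrix of order $n$. For every $M\in\MII(A)$ there is $M'\in\MI(A)$ with
\[
r(M')\le r(M)\qquad\text{and}\qquad\nnz(M')\le\sqrt n\,\nnz(M).
\]
\end{theorem}
\begin{proof}
Take $m=\sqrt n$ in Lemma \ref{key}. If $X=\emptyset$, then $\nnz(M)>n^{3/2}$ and $M'=A^{-1}$ will do. Otherwise part $(ii)$ and Theorem \ref{PF} give $\rho(T(\mathcal D))\le r(M)$. Part $(i)$ with $\mathcal S=\mathcal D$ then gives $\nnz(M')\le\sqrt n\,(N_X+N_{X^c})$.
\end{proof}

With fewer nonzeros, we can afford the sets $D_i$ only on a sample of the vertices. The remaining rows must then lead the walk to the sample in few hops, however ill-conditioned $A$ is.

\begin{theorem}\label{trade}
Let $A$ be a nonsingular $M$-matrix of order $n\ge2$, and let $M\in\MII(A)$. For every real $\kappa$ with $1\le\kappa\le\sqrt n$ and every integer $L$ with $1\le L\le n$, there is $M'\in\MI(A)$ with
\[
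\nnz(M')\le3\kappa\nnz(M)+16Ln^{1+1/L}\ln n,\qquad
g(M')\ge\frac{\kappa^2}{n}\cdot\frac{g(M)}{(18\ln n)^L}.
\]
\end{theorem}
\begin{proof}
Put $N=\nnz(M)$ and take $m=n/\kappa$ in Lemma \ref{key}. If $X=\emptyset$, then $\kappa N>n^2$ and we take $M'=A^{-1}$. Otherwise fix $\lambda\in(r(M),1)$, and take $\mathcal D$ and $y$ from part $(ii)$. The matrix
\[
Q=\diag(y)^{-1}P[X]\diag(y)
\]
has row sums less than one. For any family $\mathcal S$, the matrix $\diag(y)^{-1}T(\mathcal S)\diag(y)$ describes the hops of the $Q$-walk. If $S_u=D_u$, then the walk survives a hop from $u$ with probability at most $\lambda$.

{\it Step 1: sampling.} Put $\Lambda=(n/\kappa^2)^{1/L}\ge1$ and $X_0=X$. For $0\le t<L$, form $X_{t+1}$ by keeping each vertex of $X_t$ independently with probability $1/\Lambda$. The expectation of $\sum_{u\in X_L}|D_u|$ is at most $(\kappa^2/n)mN=\kappa N$.

Let $\xi_t(w)$ be the number of distinct vertices of $X_t$ that the $Q$-walk from $w$ visits before it meets $X_{t+1}$ or dies. Put $d=\lceil5\Lambda\ln n\rceil$. Given the walk and $X_t$, the event $\xi_t(w)\ge d$ requires the first $d$ distinct vertices of $X_t$ on the walk to be discarded. So it has probability at most $(1-1/\Lambda)^d\le n^{-5}$. Write $\mathbb E$ for expectation over the walk alone. Since $\xi_t(w)\le n$, the sum
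\[
\sum_{w\in X}\sum_{t<L}\mathbb E\max\{\xi_t(w)-d,0\}
\]
has mean at most $Ln^2\cdot n^{-5}\le1/4$ over the sampling. By two applications of Markov's inequality, we can fix the sets $X_t$ so that
\begin{equation}\label{sample}
\sum_{u\in X_L}|D_u|\le2\kappa N,\qquad
\mathbb E\,\xi_t(w)\le d+1\le\Delta:=8\Lambda\ln n\quad\text{for all } w,t .
\end{equation}

{\it Step 2: the sparsity pattern.} For $u\in X_L$, let $S_u=D_u$. For $v\in X_t\setminus X_{t+1}$ with $t<L$, let $f(w,v)$ be the probability that the walk from $w$ visits $v$ without having met $X_{t+1}$, time zero included. Put
\[
S_v=\{w\in X:f(w,v)\ge1/2\}.
\]
Then $v\in S_v$ and $S_v\cap X_{t+1}=\emptyset$. By \eqref{sample},
\begin{equation}\label{fsum}
\sum_{v\in X_t\setminus X_{t+1}}f(w,v)=\mathbb E\,\xi_t(w)\le\Delta .
\end{equation}
So, for each $t$, a vertex $w$ lies in at most $2\Delta$ of these sets. Consequently,
\begin{equation}\label{size}
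\sum_{v\in X}|S_v|+\frac nmN_{X^c}\le2\kappa N+2\Delta Ln+\kappa N\le3\kappa N+16Ln^{1+1/L}\ln n .
\end{equation}

{\it Step 3: the number of hops.} The sets $S_v$ with $v\notin X_t$ avoid $X_t$. So a hop starts at the first visit of the walk to $X_t$. Let $\tau_t$ be the maximum, over starting vertices, of the expected number of hops started before the walk meets $X_t$ or dies. Clearly $\tau_0=0$.

Follow the walk from $w$ until it meets $X_{t+1}$ or dies, and let $v\in X_t\setminus X_{t+1}$. Some hop starts at $v$ with probability at most $f(w,v)$. After each such hop the walk is dead or outside $S_v$, so it returns to $v$ with probability less than $1/2$. The expected number of hops from $v$ is thus at most $2f(w,v)$. By \eqref{fsum}, the expected number of hops from $X_t\setminus X_{t+1}$ is at most $2\Delta$.

The other hops form stretches outside $X_t$. There is one stretch at the beginning and one after each hop from $X_t\setminus X_{t+1}$, and each has conditional expected length at most $\tau_t$. Hence $\tau_{t+1}\le2\Delta+(1+2\Delta)\tau_t$, and
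\[
1+\tau_L\le(1+2\Delta)^L\le(18\Lambda\ln n)^L=\frac n{\kappa^2}(18\ln n)^L .
\]

Let $\Theta$ be the maximum expected total number of hops. It is finite, because each hop attempts at least one step and the row sums of $Q$ are less than one. Considering the first hop from $X_L$ gives $\Theta\le\tau_L+1+\lambda\Theta$. By \eqref{hops},
\[
\Theta=\Big\|\sum_{p\ge0}\diag(y)^{-1}T(\mathcal S)^p\diag(y)\Big\|_\infty .
\]
Therefore $1-\rho(T(\mathcal S))\ge1/\Theta\ge(1-\lambda)/(1+\tau_L)$. There are finitely many families $\mathcal S$, so one family satisfying \eqref{size} serves for a sequence $\lambda\downarrow r(M)$. Lemma \ref{key}$(i)$ completes the proof.
\end{proof}

The upper and lower bounds now meet at every fixed exponent.

\begin{corollary}\label{curve}
Fix $0<\alpha<1/2$, put $L=\lceil2/\alpha\rceil$, and let $n$ be sufficiently large. For every nonsingular $M$-matrix $A$ of order $n$ and every $M\in\MII(A)$, some $M'\in\MI(A)$ with $\nnz(M')\le4n^\alpha\nnz(M)$ satisfies
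\[
g(M)/g(M')\le n^{1-2\alpha}(18\ln n)^L .
\]
For some such $A$ and $M$, every $M'\in\MI(A)$ with $\nnz(M')\le4n^\alpha\nnz(M)$ satisfies
\[
g(M)/g(M')=\Omega\big(n^{1-2\alpha}/\ln n\big).
\]
\end{corollary}
\begin{proof}
For the first part, use Theorem \ref{trade} with $\kappa=n^\alpha$, and note that $16Ln^{1+1/L}\ln n\le n^{1+\alpha}\le\kappa\nnz(M)$ for large $n$. For the second, use Corollary \ref{budget} with $\kappa=8n^\alpha$.
\end{proof}

\begin{remark}\label{model}
One may also charge for the product with $A$, by adding $\nnz(A)$ to the numerators in \eqref{cost}. The largest ratio over $M$-matrices then lies between $\Omega(\sqrt{n/\ln n})$ and $\sqrt n$, by the sparse case of Theorem \ref{main}$(i)$ and by Theorem \ref{convert}. Explicit storage of $F^{-1}$, however, is essential to our lower bound. On $A(\beta,\ell,q)$, the Gauss--Seidel method that sweeps through layers $R,\dots,1$ and then the hubs has spectral radius $1/2$. It takes $O(\nnz(A))$ operations per sweep, arranged in $R+1$ sequential stages.
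\end{remark}

\section{Monotone Matrices \& Prescribed Outer Splittings}\label{mono}

The bound $\sqrt n$ uses the sign pattern of $A$. For two-stage schemes, it also uses the freedom to change the outer splitting. We show that neither can be given up. The first theorem, with Lemma \ref{sum} and a $1\times1$ block for odd $n$, proves Theorem \ref{main}$(iii)$.

\begin{theorem}\label{monothm}
For every even $n$, there is a monotone matrix $A$ of order $n$ with $\nnz(A)\le4n$ such that\\
$(i)$ some $M\in\MII(A)$ has $\nnz(M)=2n$ and $r(M)=1/2$;\\
$(ii)$ every $M'\in\MI(A)$, whatever its spectral radius, has $\nnz(M')\ge n^2/8$.
\end{theorem}
\begin{proof}
Take indices modulo $n$. Let $J$ be the permutation matrix of the reflection $\sigma(j)=1-j$, which has no fixed point. Let $Y_{j-1,j}=1/2$ for all $j$, and let the other entries of $Y$ vanish. Put
\[
M=2I+J,\qquad A=(I-Y)M^{-1}=\tfrac13(I-Y)(2I-J).
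\]
Then $A^{-1}=M(I-Y)^{-1}\ge0$ and $I-AM=Y$. This proves $(i)$.

Let $x$ be row $i$ of some $M'\in\MI(A)$. Then $0\ne x\ge0$ and $xA=e_i^T-t$ with $t\ge0$. Multiplying by $M$ shows that the numbers $d_j=x_j-x_{j-1}/2$ satisfy
\[
d_j=-(2t_j+t_{\sigma(j)})\qquad\text{for } j\notin\{i,\sigma(i)\}.
\]
For these $j$ we have $d_j\le0$, and $d_j<0$ implies $d_{\sigma(j)}<0$.

Let $p$ be the number of nonzeros of $x$, and let $\delta_i$ be the cyclic distance between $i$ and $\sigma(i)$. Suppose that $2p<\delta_i$. The support of $x$ is a union of maximal arcs. At the first index $j$ of an arc we have $d_j>0$, so each arc begins at $i$ or $\sigma(i)$. Every $j$ with $d_j<0$ has $x_{j-1}>0$, and therefore lies in
\[
S=\{i+1,\dots,i+p\}\cup\{\sigma(i)+1,\dots,\sigma(i)+p\}.
\]
The index just after an arc is such a $j$. Since $S$ avoids $i$ and $\sigma(i)$, we get $d_{\sigma(j)}<0$, so $\sigma(j)\in S$ as well. But
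\[
\sigma(S)=\{i-p,\dots,i-1\}\cup\{\sigma(i)-p,\dots,\sigma(i)-1\}
\]
is disjoint from $S$, because $2p<\delta_i$. This contradiction shows that $p\ge\delta_i/2$.

The difference $i-\sigma(i)=2i-1$ runs twice through the odd residues. Their cyclic distances from zero add up to $n^2/8$ if $4\mid n$, and to $(n^2+4)/8$ otherwise. Hence $\nnz(M')\ge\frac12\sum_i\delta_i\ge n^2/8$.
\end{proof}

The comparison theorems of \cite{SMM} keep the outer splitting and the number of inner iterations fixed. Under that restriction, a type I competitor may need a constant fraction of all $n^2$ entries even for an $M$-matrix.

\begin{theorem}\label{outer}
Let $s,\ell\ge1$ and $\beta\ge2$ be integers, and let $n=1+(4s+1)\ell\beta^\ell$. There are a nonsingular $M$-matrix $A$ of order $n$ and a regular splitting $A=U-V$ such that\\
$(i)$ some weak regular splitting $U=F-G$ of type II has $\nnz(F^{-1})\le2n$ and $\rho(T_s)=1/2$;\\
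$(ii)$ every weak regular splitting $U=F-G$ of type I with $\rho(T_s)\le1/2$ has $\nnz(F^{-1})>n^2/(450s\ell)$.\\
If $\beta=2$, then $\nnz(A)\le3n$.
\end{theorem}
\begin{proof}
Use the construction of Section \ref{LB} with $q=2s$, but with one lane and one hub $h$. From $h$, the $\Pi$-walk goes to a uniformly random vertex of layer $1$. Let $V$ agree with $P$ in row $h$ and vanish elsewhere. Then $P-V$ is nonnegative and nilpotent, so $U=A+V$ gives a regular splitting.

$(i)$ Let $F^{-1}=M=I+E$ as in Lemma \ref{good}, and put $Y=I-UM$. The computation in that lemma gives $(I-AM)e_h=e_h/2$. Also $VMe_h=e_h/2$, so $Ye_h=0$. The lane columns of $Y$ are those of $P-V$. Thus $Y\ge0$. By \eqref{Ts},
\[
AT_sA^{-1}=Y^s+VM\sum_{j=0}^{s-1}Y^j .
\]
This matrix maps $e_h$ to $e_h/2$, and its lane block is nilpotent. Hence $\rho(T_s)=1/2$.

$(ii)$ Let $M=F^{-1}$ belong to a type I splitting of $U$. Then $M\in\MI(A)$ and $0\le M\le U^{-1}$. Row $h$ of $U^{-1}$ is $e_h^T$, so the hub covers no position in the sense of Theorem \ref{core}. Each layer now has $W$ vertices, and the turns are independent. A pair of lane vertices therefore contributes at most $2W^{-2}$ to the expected number of covered positions in a turn. If $\nnz(M)\le q\ell W^2/25$, the rest of that proof applies without change and gives $r(M)\ge(2/5)^{1/q}$. By Lemma \ref{twostage}, $\rho(T_s)\ge(2/5)^{1/2}>1/2$. Finally, $n\le6s\ell W$ gives $q\ell W^2/25\ge n^2/(450s\ell)$.
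\end{proof}

\begin{remark}
The splittings in Theorem \ref{outer}$(i)$ do not satisfy $VF^{-1}G=GF^{-1}V$. Suppose that this identity is required and that the outer splitting of an $M$-matrix is prescribed. Corollary \ref{equal}, with $V=0$ and $s=1$, shows that a factor of order $\sqrt n$ can still be needed. We do not know whether that order always suffices.
\end{remark}

\begin{remark}
The cone must be fixed for the two types to be separated. Suppose that a nonsingular $M$ and $I-AM$ leave a proper cone $K$ invariant. Then $M$ and $I-MA=M(I-AM)M^{-1}$ leave the proper cone $MK$ invariant. In the terminology of \cite{SMM}, a $K$-weak regular splitting of type II is thus an $MK$-weak regular splitting of type I.
\end{remark}

\section{A Compartmental Model \& Next Generation Matrix}\label{ngm}

In \cite[Section 5]{SMM}, the reproduction number $\rho(\mathcal A^{-1}\mathcal B)$ of an epidemic model is computed by solving $\mathcal A\mathcal X=\mathcal B$ iteratively. Here $\mathcal A$ is the transition matrix, and $\mathcal B\ge0$ has nonzero rows only at the compartments that receive new infections. Our example can be put in this form.

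Let $A=A(\beta,\ell,q)$, and let $D$ be diagonal with entries $1$ at the hubs and $1/W$ elsewhere. The column sums of $\mathcal A=DAD^{-1}$ are $1/2$ in layer $1$ and zero elsewhere. So $\mathcal A$ is the transition matrix of a model with $W$ groups. An individual of group $a$ enters at $h_a$ and passes through the stages $R,\dots,1$, each of which has $W$ strata. With probability $1/2$, the individual then relapses into the group named by the last stratum. The map $M\mapsto DMD^{-1}$ preserves types, numbers of nonzeros and spectral radii.

Let $\mathcal B\ge0$ be nonzero and vanish outside the hub rows, and consider
\[
\mathcal X_0=0,\qquad\mathcal X_{k+1}=\mathcal X_k+DMD^{-1}(\mathcal B-\mathcal A\mathcal X_k).
\]
For the type II matrix $M$ of Lemma \ref{good}, equation \eqref{hubcol} gives
\[
\|\mathcal B-\mathcal A\mathcal X_k\|_1=2^{-k}\|\mathcal B\|_1\qquad\text{for all } k\ge0 .
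\]
So the residual is halved from the first step onward, with at most $2n$ stored entries.

Now let $M\in\MI(A)$ have at most $nW/100$ nonzeros. By \eqref{order}, Theorem \ref{core} applies. Since $\mathcal A$ is irreducible, each nonzero column of the initial error $\mathcal A^{-1}\mathcal B$ is strictly positive. It therefore dominates a nonnegative Perron vector of the iteration matrix. Hence its asymptotic convergence factor is $r(M)\ge1-1/q$.

\begin{thebibliography}{99}

\bibitem{AS} N. Alon, J.H. Spencer, The Probabilistic Method, 3rd ed., Wiley, Hoboken, 2008.

\bibitem{axel} O. Axelsson, Iterative Solution Methods, Cambridge University Press, Cambridge, 1994.

\bibitem{BF} M.W. Benson, P.O. Frederickson, Iterative solution of large sparse linear systems arising in certain multidimensional approximation problems, Utilitas Math. 22 (1982) 127--140.

\bibitem{BT} M. Benzi, M. T\r{u}ma, A comparative study of sparse approximate inverse preconditioners, Appl. Numer. Math. 30 (1999) 305--340.

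\bibitem{BP} A. Berman, R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

\bibitem{CP} J.-J. Climent, C. Perea, Some comparison theorems for weak nonnegative splittings of bounded operators, Linear Algebra Appl. 275--276 (1998) 77--106.

\bibitem{elsner} L. Elsner, Comparisons of weak regular splittings and multisplitting methods, Numer. Math. 56 (1989) 283--289.

\bibitem{FS} A. Frommer, D.B. Szyld, $H$-splittings and two-stage iterative methods, Numer. Math. 63 (1992) 345--356.

\bibitem{LRS} P.J. Lanzkron, D.J. Rose, D.B. Szyld, Convergence of nested classical iterative methods for linear systems, Numer. Math. 58 (1991) 685--702.

\bibitem{LW} L. Lov\'asz, P. Winkler, Efficient stopping rules for Markov chains, in: Proc. 27th ACM Symposium on Theory of Computing, 1995, pp. 76--82.

\bibitem{nichols} N.K. Nichols, On the convergence of two-stage iterative processes for solving linear equations, SIAM J. Numer. Anal. 10 (1973) 460--469.

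\bibitem{OR} J.M. Ortega, W.C. Rheinboldt, Monotone iterations for nonlinear equations with application to Gauss--Seidel methods, SIAM J. Numer. Anal. 4 (1967) 171--190.

\bibitem{SMM} V. Shekhar, N. Mishra, D. Mishra, Convergence of two-stage iterative scheme for $K$-weak regular splittings of type II with application to Covid-19 pandemic model, arXiv:2007.06047 (2020).

\bibitem{TZ} M. Thorup, U. Zwick, Approximate distance oracles, J. ACM 52 (2005) 1--24.

\bibitem{woz94} Z.I. Wo\'znicki, Nonnegative splitting theory, Japan J. Indust. Appl. Math. 11 (1994) 289--342.

\bibitem{woz01} Z.I. Wo\'znicki, Matrix splitting principles, Int. J. Math. Math. Sci. 28 (2001) 251--284.

\end{thebibliography}
\end{document}
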